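\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ad}{\operatorname{A}}
\newcommand{\Bd}{\operatorname{B}}
\newcommand{\Dd}{\operatorname{D}}
\newcommand{\Gd}{\operatorname{G}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\SG}{\operatorname{SG}}
\newcommand{\Mb}{\operatorname{M}^{\mathrm{b}}}
\newcommand{\Rb}{\operatorname{R}^{\mathrm{b}}}

\title{The Limits of Multiclass Transductive Online Learning\\ under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
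\maketitle

\begin{abstract}
\citet{HRSS} proved that a class of Level-constrained Littlestone dimension $d$ can be learned on a known sequence of $T$ instances with $O(d\log T)$ mistakes and $\tilde O(\sqrt{dT})$ regret, however many labels there are. They asked whether their results extend to bandit feedback. We determine how far they do on sequences of distinct instances. (If repetitions are allowed, no class with unboundedly many labels per instance is learnable.) Their trichotomy of rates survives, and is governed by a new parameter that we call the Avoidance dimension. Both of their quantitative bounds fail. In the realizable setting, the worst-case minimax expected number of mistakes at Avoidance dimension $d$ is $\Theta(d^2\log T/\log\log d)$ for $T\ge d^4$. No other dimension that lower bounds the number of mistakes can bring the exponent below two. In the agnostic setting, for every $\beta\in(1/2,1)$ we construct a class with minimax regret $\Theta(T^\beta)$, although it has Littlestone dimension one and a constant realizable mistake bound. The worst regret exponent at Avoidance dimension $d$ is $1-\Theta(1/d)$.
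\end{abstract}

\section{Introduction}

Suppose that you run a bookshop and have a mailing list of $T$ customers. You write to each customer once, in an order fixed beforehand, and recommend one title from an enormous catalogue. If it is the title that the customer wants, you make a sale. Otherwise you hear nothing, and you never find out which title was wanted. Can you keep the number of wasted letters small, with a guarantee that does not depend on the size of the catalogue?

This is \emph{multiclass transductive online learning under bandit feedback}. An adversary announces distinct instances $x_1,\dots,x_T$ from a space $\X$ and secretly gives them labels $y_1,\dots,y_T$ from a space $\Y$, which may be infinite. In round $t$ the learner predicts $\hat y_t$ and is told only whether $\hat y_t=y_t$. The learner competes with a concept class $\C\subseteq\Y^\X$. In the realizable setting some concept produces all the labels, and in the agnostic setting the labels are arbitrary.

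When $y_t$ itself is revealed, \citet{HRSS} characterized learnability and proved bounds that are free of $|\Y|$. The first direction that they left open is the extension to bandit feedback. We therefore ask:
\begin{center}
\emph{Which guarantees of multiclass transductive online learning survive bandit feedback,\\ and what replaces those that do not?}
\end{center}

\subsection{Transductive Learning and Bandit Feedback}

Online learning on a known sequence goes back to \citet{BKM}. \citet{HMS} showed that, with finitely many labels, the minimax number of mistakes is of order $1$, $\log T$ or $T$. \citet{HRSS} extended this trichotomy to all label spaces by means of the Level-constrained Littlestone dimension $\Dd(\C)$ and the Level-constrained Branching dimension $\Bd(\C)$. For the full-information minimax mistakes $\operatorname{M}^\star$ and regret $\operatorname{R}^\star$, they proved
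\begin{equation}\label{eq:source}
\tfrac12\min\{\Dd(\C),T\}\le \operatorname{M}^\star(T,\C)=O\big(\Dd(\C)\log T\big),
\qquad
\operatorname{R}^\star(T,\C)=O\big(\sqrt{T\Dd(\C)}\,\log T\big).
\end{equation}

The existing theory of bandit classification needs a bounded number of possible labels per instance. Such a bound is necessary in the standard online model \citep{RRSMT} and in the PAC model \citep{HMMS}, because a single instance can be presented again and again. On a known pool with $k$ labels, \citet{HMPSW} obtain a mistake bound at least linear in $k$ from the Halving algorithm, and a regret bound from EXP4.

When each instance appears once, this obstruction disappears. For example, the functions $\mathbb N\to\mathbb R$ with at most one nonzero value are learned with one mistake, although every instance has uncountably many possible labels. Distinctness makes no difference to the realizable results of \citet{HRSS}, since with full information a repeated instance costs nothing. Moreover, the bandit model with repetitions is a special case of ours (Section~\ref{sec:compare}), so our trichotomy and upper bounds cover it. Our two constructions do rely on distinctness. Appendix~\ref{app:related} discusses further related work.

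\subsection{Main Results and Techniques}

We write $\Mb(T,\C)$ and $\Rb(T,\C)$ for the minimax expected mistakes and regret under bandit feedback. The \emph{Avoidance dimension} $\Ad(\C)$ is the largest number of distinct instances on which, for every way of guessing their labels, some concept makes all the guesses wrong. It is thus the longest horizon on which every deterministic bandit learner can be made to err in every round. With full information, the same description gives $\Dd(\C)$.

\subsubsection{Realizable Setting}

Qualitatively, the picture is the same as with full information.

\begin{theorem}[Trichotomy]\label{thm:tri}
For every concept class $\C\subseteq\Y^\X$,
\[
\Mb(T,\C)=\begin{cases}
O(1) & \text{if } \Ad(\C)<\infty \text{ and } \Bd(\C)<\infty,\\
\Theta(\log T) & \text{if } \Ad(\C)<\infty \text{ and } \Bd(\C)=\infty,\\
\Theta(T) & \text{if } \Ad(\C)=\infty.
\end{cases}
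\]
\end{theorem}

By analogy with \eqref{eq:source}, one might expect $O(\Ad(\C)\log T)$ mistakes. Our first construction refutes this, and we match it up to an absolute constant.

\begin{theorem}[Optimal mistake bound]\label{thm:quad}
For all sufficiently large $d$ and all $T\ge d^4$,
\[
\sup_{\C:\,\Ad(\C)\le d}\Mb(T,\C)=\Theta\Big(\frac{d^2\log T}{\log\log d}\Big).
\]
\end{theorem}

The square does not come from our choice of dimension. Theorem~\ref{thm:nodim} shows that no parameter $\Delta$ satisfies both $\Mb=\Omega(\min\{\Delta,T\})$ and $\Mb=O(\Delta^{2-\varepsilon}\log T)$.

The hard class is a long chain of guessing games, each with about $d$ rounds. The instances on which a game is played are a random function of the secrets of the earlier games. Within any small set of instances, the late instances then give away the early secrets, and this keeps the dimension small. A learner who meets the games in order gains nothing from it. The factor $\log\log d$ arises from reusing one secret for $\log d$ games under fresh masks.

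For the upper bounds, we use as a potential the number of feedback strings that the version space can still produce. The count of shattered sets from \citet{HRSS} bounds this potential. Our potential is in addition subadditive, which lets us show that every $d+1$ mistakes halve it, even though a single mistake may reveal almost nothing. The proofs are in Section~\ref{sec:real}.

\subsubsection{Agnostic Setting}

With full information, the regret is either $\tilde O(\sqrt T)$ or linear. Our second construction shows that bandit feedback fills the gap with a continuum of rates.

\begin{theorem}[Every exponent occurs]\label{thm:cont}
For every $\beta\in(1/2,1)$ there is a class $\C$ of Littlestone dimension one with $\Mb(T,\C)=O(1)$ and
\[
\Rb(T,\C)=\Theta(T^\beta).
\]
In general, $\Rb(T,\C)=o(T)$ if and only if $\Ad(\C)<\infty$, and the worst regret exponent among classes with $\Ad(\C)\le d$ is $1-\Theta(1/d)$.
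\end{theorem}

Here the concepts are the neighborhoods in a random bipartite graph, each labeled by its own name. The graph has no large complete bipartite subgraph, so in the realizable setting a few mistakes identify the target. Noise destroys this clue, and the learner must then try the names one at a time. The proofs are in Section~\ref{sec:agn}.

\section{Preliminaries}

\subsection{Notation}

Concept classes are nonempty, $|\Y|\ge2$, and singletons in $\Y$ are measurable. We write $[n]=\{1,\dots,n\}$, $\log$ for the base-two logarithm, and $h$ for the binary entropy function. For $V\subseteq\C$, let $V[x,y]=\{c\in V:c(x)=y\}$. Finally, $\Phi_d(n)=\sum_{i\le d}\binom ni\le(n+1)^d$.

\subsection{Transductive Online Classification under Bandit Feedback}

Before the game, the adversary fixes $(x_1,y_1),\dots,(x_n,y_n)$ with $n\le T$ and with the $x_t$ distinct, and reveals $x_1,\dots,x_n$. In round $t$, the learner makes a possibly random prediction $\hat y_t$ and observes $\one\{\hat y_t=y_t\}$. We define
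\[
\Rb(T,\C)=\inf_{\text{learners}}\ \sup_{\text{sequences}}
\Big(\E\sum_{t}\one\{\hat y_t\ne y_t\}-\min_{c\in\C}\sum_t\one\{c(x_t)\ne y_t\}\Big).
\]
Restricting the supremum to sequences labeled by a concept in $\C$ defines $\Mb(T,\C)$. A full-information learner can run a bandit learner on the first occurrences of the instances, so
\begin{equation}\label{eq:order}
\operatorname{M}^\star(T,\C)\le\Mb(T,\C)\le\Rb(T,\C).
\end{equation}
Each of our lower bounds involves finitely many labels at a given horizon. There we may regard a randomized learner as a mixture of deterministic ones.

\subsection{Combinatorial Dimensions}

The Littlestone dimension $\Ld(\C)$ is the largest depth of a complete binary tree, with instances on the nodes and two different labels on the edges leaving each node, all of whose paths are realized by $\C$. The dimension $\Dd(\C)$ is defined in the same way, using trees that have one instance per level. For $\Bd(\C)$, take trees with one instance per level and all paths realized, but allow the two labels below a node to coincide. Then $\Bd(\C)$ is the largest $b$ such that, in some such tree, every path meets at least $b$ nodes whose two labels differ. We use two results of \citet{HRSS}: the inequalities $\Dd\le\Bd\le\Ld$, and
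\begin{equation}\label{eq:loglb}
\Bd(\C)=\infty\quad\Longrightarrow\quad \operatorname{M}^\star(T,\C)\ge\tfrac12\lfloor\log T\rfloor .
\end{equation}

The \emph{agreement class} of $\C$ consists of the binary functions $(x,y)\mapsto\one\{c(x)=y\}$ for $c\in\C$. Its VC dimension is the Graph dimension $\Gd(\C)$, and its Littlestone dimension is the Sequential Graph dimension $\SG(\C)$ \citep{HMRST}. By the Sauer--Shelah--Perles lemma, $\C$ has at most $(m+1)^{\Gd(\C)}$ agreement vectors on any $m$ instance--label pairs.

\begin{definition}[Avoidance dimension]
A \emph{pattern} on a finite set $S\subseteq\X$ is a map $p:S\to\Y$. It \emph{hits} a concept $c$ if $c(x)=p(x)$ for some $x\in S$. A \emph{hitting pattern} is one that hits every concept in $\C$. The set $S$ is \emph{A-shattered} by $V\subseteq\C$ if no pattern on $S$ hits every concept in $V$. The Avoidance dimension $\Ad(\C)$ is the supremum of the sizes of the sets A-shattered by $\C$.
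\end{definition}

Subsets of A-shattered sets are A-shattered. Hence $\Ad(\C)\le d$ exactly when every set of $d+1$ instances has a hitting pattern. One may view $\Ad$ as the Bandit Littlestone dimension of \citet{DSBS}, restricted to trees with one instance per level and no repeated instance. The next proposition is proved in Appendix~\ref{app:rel}.

\begin{proposition}\label{prop:rel}
Every class satisfies $\max\{\Dd(\C),\Gd(\C)\}\le\Ad(\C)$. If $\Ad(\C)$ and $\Bd(\C)$ are finite, then so is $\SG(\C)$.
\end{proposition}

\section{A Trichotomy and a Quadratic Lower Bound in the Realizable Setting}\label{sec:real}

\begin{theorem}[Mistake bounds]\label{thm:mist}
Let $\C\subseteq\Y^\X$.
\begin{itemize}
\item[(a)] If $\Ad(\C)\le d$, then a deterministic learner makes at most $d+(d+1)\log\Phi_d(T)$ mistakes. If also $\Bd(\C)<\infty$, then a deterministic learner has a mistake bound independent of $T$.
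\item[(b)] If $\Ad(\C)\le d$ and $d\ge3$, then
$\displaystyle \Mb(T,\C)\le d+\frac{4(d+1)\log\Phi_d(T)}{\log\log(d+1)}$.
\item[(c)] If $\Ad(\C)=\infty$, then $\Mb(T,\C)\ge T/5$.
\item[(d)] For all sufficiently large $d$, there is a class $\C_d$ with $O(d\log d)$ labels and $\Ad(\C_d)\le d$ such that $\Mb(T,\C_d)=\Omega(d^2\log T/\log\log d)$ for all $T\ge d^4$. The implied constants are absolute.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:tri} and~\ref{thm:quad}]
Theorem~\ref{thm:tri} follows from (a), (c), \eqref{eq:order} and \eqref{eq:loglb}. Theorem~\ref{thm:quad} follows from (b), (d) and $\log\Phi_d(T)\le d\log(T+1)$.
\end{proof}

We prove the four parts in order. The upper bounds are nondecreasing in $T$, so for them we fix a sequence $x_1,\dots,x_T$ of length exactly $T$.

\subsection{Proof of the Deterministic Upper Bounds}

A \emph{$(t,n)$-questionnaire} is a binary decision tree of depth at most $n$. Each internal node asks ``is $c(x_s)=y$?'' for some $s\ge t$ and $y\in\Y$, and the index $s$ strictly increases along every path. Let $W_{t,n}(V)$ be the largest number of leaves of such a tree that are reached by concepts in $V$.

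\begin{lemma}\label{lem:W}
\begin{itemize}
\item[(i)] $W_{t,n}(V)$ is nondecreasing in $V$ and $n$, nonincreasing in $t$, and at least $1$ if $V\neq\emptyset$. Moreover, $W_{t,n}(V\cup V')\le W_{t,n}(V)+W_{t,n}(V')$.
\item[(ii)] For $t\le T$, $n\ge1$ and $y\in\Y$,
\[W_{t,n}(V)\ge W_{t+1,n-1}(V[x_t,y])+W_{t+1,n-1}(V\setminus V[x_t,y]).\]
\item[(iii)] If $\Ad(\C)\le d$, then $W_{1,n}(\C)\le\Phi_d(T)$. If $\SG(\C)\le\ell$, then $W_{1,n}(\C)\le\Phi_\ell(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is immediate from the definition. For (ii), join two optimal questionnaires below the question $(x_t,y)$.

For the first bound in (iii), let $N_t(V)$ be the number of subsets of $\{x_t,\dots,x_T\}$ that are A-shattered by $V$. We show by induction on the depth that $V$ reaches at most $N_t(V)$ leaves of a $(t,n)$-questionnaire. This holds at depth zero, since a nonempty $V$ A-shatters the empty set. Otherwise, let the root question $(x_s,y)$ split $V$ into $V'=V[x_s,y]$ and $V''=V\setminus V'$. A set $Q\subseteq\{x_{s+1},\dots,x_T\}$ that is A-shattered by either part is A-shattered by $V$. If it is A-shattered by both, then $V$ also A-shatters $Q\cup\{x_s\}$: a pattern with $p(x_s)=y$ misses a concept of $V''$, and any other pattern misses a concept of $V'$. Thus
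\[N_{s+1}(V')+N_{s+1}(V'')\le N_s(V)\le N_t(V),\]
which completes the induction. Finally, $N_1(\C)\le\Phi_d(T)$.

For the second bound, suppose that a question splits a set with $\SG\le\ell$ into two nonempty parts. Then one part has $\SG\le\ell-1$. The bound follows by induction from $\Phi_\ell(n-1)+\Phi_{\ell-1}(n-1)=\Phi_\ell(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mist}(a)]
Let $n$ satisfy
\begin{equation}\label{eq:budget}
W_{1,n}(\C)<2^{\lfloor n/(d+1)\rfloor}.
\end{equation}
We give a learner that makes fewer than $n$ mistakes. Let $V_t$ be the set of concepts consistent with the feedback before round $t$, and let $n_t$ be $n$ minus the number of mistakes before round $t$. While $n_t\ge1$, the learner predicts a label attaining
\[a_t=\max_{y\in\Y}W_{t+1,n_t-1}(V_t[x_t,y]).\]
The maximum exists because the values are bounded integers. Put $w_t=W_{t,n_t}(V_t)$. By Lemma~\ref{lem:W}, we always have $1\le w_{t+1}\le w_t$, and a mistake in round $t$ gives $w_{t+1}\le w_t-a_t$.

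Consider any $d+1$ of the first $n$ mistakes, in rounds $t_0<\dots<t_d$, and put $u=t_d+1$. Let $p$ be a hitting pattern on $\{x_{t_0},\dots,x_{t_d}\}$. Then
\begin{equation}\label{eq:cover}
V_u\subseteq\bigcup_{i=0}^d V_{t_i}[x_{t_i},p(x_{t_i})].
\end{equation}
Since $u\ge t_i+1$ and $n_u\le n_{t_i}-1$ for every $i$, Lemma~\ref{lem:W}(i) gives
\[w_u\le\sum_{i=0}^d a_{t_i}\le w_{t_0}-w_u .\]
So every $d+1$ mistakes halve the potential. By \eqref{eq:budget}, $n$ mistakes would bring it below $1$, which is impossible.

By Lemma~\ref{lem:W}(iii), the choice $n=(d+1)(\lfloor\log\Phi_d(T)\rfloor+1)$ satisfies \eqref{eq:budget}. This proves the first claim. If $\Bd(\C)<\infty$, then $\ell=\SG(\C)$ is finite by Proposition~\ref{prop:rel}. Then $W_{1,n}(\C)\le(n+1)^\ell$, so \eqref{eq:budget} holds for some $n$ that depends only on $d$ and $\ell$.
\end{proof}

\subsection{Proof of the Upper Bound $O(d^2\log T/\log\log d)$}

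\begin{proof}[Proof of Theorem~\ref{thm:mist}(b)]
We may assume $T>d$. Fix a hitting pattern for each $(d+1)$-subset of $\{x_1,\dots,x_T\}$, and let $\Lambda_t$ be the finite set of labels that these patterns assign to $x_t$. We consider only learners with $\hat y_t\in\Lambda_t$. There are finitely many deterministic learners of this kind. They cannot distinguish concepts with the same agreement vector on $\{(x_t,y):t\in[T],\,y\in\Lambda_t\}$, and there are finitely many such vectors. By the minimax theorem, it suffices to prove the bound when the target is drawn from a known, finitely supported prior $\mu$ on $\C$.

With $V_t$ as before, predict a label attaining
\[q_t=\max_{y\in\Lambda_t}\frac{\mu(V_t[x_t,y])}{\mu(V_t)} .\]
The expected number of mistakes is $\E\sum_t(1-q_t)$. This learner is a $(1,T)$-questionnaire, so its feedback string takes at most $\Phi_d(T)$ values. The entropy $H$ of that string therefore satisfies
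\[H=\E\sum_t h(q_t)=\E\log\frac1{\mu(V_{T+1})}\le\log\Phi_d(T).\]
Put $\lambda=\sqrt{\log(d+1)}$ and $\delta=1/(\lambda(d+1))$. Call round $t$ \emph{heavy} if $q_t\ge\delta$, and \emph{light} otherwise.

For $q\in[\delta,1]$, concavity gives
\[h(q)\ge(1-q)h(\delta)\ge(1-q)\,\delta\log(1/\delta)\ge(1-q)\frac{\lambda}{d+1}.\]
Hence the heavy rounds contribute at most $(d+1)H/\lambda$ expected mistakes.

If $t_0<\dots<t_d$ are light rounds, then \eqref{eq:cover}, applied to the fixed hitting pattern on these rounds, gives
\[\mu(V_{t_d+1})\le(d+1)\,\delta\,\mu(V_{t_0})=\mu(V_{t_0})/\lambda .\]
So the number of light rounds is at most $d+(d+1)\log(1/\mu(V_{T+1}))/\log\lambda$. Its expectation is at most $d+(d+1)H/\log\lambda$. Since $\lambda\ge\log\lambda=\frac12\log\log(d+1)>0$, the two contributions add up to at most the stated bound.
\end{proof}

\subsection{Proof of the Lower Bound $T/5$}

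An A-shattered set defeats deterministic learners by definition. Randomized learners need a further argument.

\begin{proof}[Proof of Theorem~\ref{thm:mist}(c)]
Suppose first that $\Gd(\C)\ge T$. Then there are distinct $x_1,\dots,x_T$, labels $f_1,\dots,f_T$, and concepts $c_\sigma$ for $\sigma\in\{0,1\}^T$, with $\one\{c_\sigma(x_t)=f_t\}=\sigma_t$. Draw $\sigma$ uniformly and fix a deterministic learner. Let $Z_t=\sigma_t$ if the learner errs in round $t$, and $Z_t=*$ otherwise. The string $Z$ determines all the predictions. It therefore determines $\sigma$, because $\sigma_t=\one\{\hat y_t=f_t\}$ in a correct round. Let $\varepsilon_t$ be the probability of a mistake in round $t$, and let $\varepsilon$ be the average of the $\varepsilon_t$. Comparing entropies,
\[T\le\sum_t\big(h(\varepsilon_t)+\varepsilon_t\big)\le T\big(h(\varepsilon)+\varepsilon\big).\]
Since $h(1/5)+1/5<1$, we get $\varepsilon>1/5$.

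Now suppose that $\Gd(\C)<T$, and that some learner makes fewer than $T/5$ expected mistakes on every realizable sequence of length $T$. We reach a contradiction by double sampling, as in the $\varepsilon$-net theorem \citep{HW}. Take an A-shattered set $S$ of size $mT$, and split it into $m$ blocks of size $T$. Some finite $\C_0\subseteq\C$ also A-shatters $S$. Indeed, $\Y^S$ is compact in the product of the cofinite topologies, and the sets $\{p:p\text{ misses }c\}$ form an open cover of it.

Run the learner on block $j$, telling it that every prediction is wrong, and let $P_j$ be the resulting random pattern. It misses a concept $c$ with the same probability that the learner errs in all $T$ rounds against $c$. This probability is less than $1/5$. Draw $P_1,\dots,P_m$ and copies $P_1',\dots,P_m'$, all independently. Let $\mathcal E$ be the event that some $c\in\C_0$ is missed by every $P_j$ and hit by at least $m/2$ of the $P_j'$. Since $S$ is A-shattered, some $c\in\C_0$ is always missed by every $P_j$. Conditioning on the $P_j$ and applying Markov's inequality to this concept gives $\Pr(\mathcal E)\ge3/5$.

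Next, exchange each $P_j$ with $P'_j$ independently with probability $1/2$. This does not change their joint distribution. Given the patterns, there are at most $(2mT+1)^T$ agreement vectors on the instance--label pairs that they use. A fixed vector can witness $\mathcal E$ only if, in at least $m/2$ blocks, it is hit by exactly one of the two patterns, and that pattern ends up primed in all of those blocks. This has probability at most $2^{-m/2}$. Hence $3/5\le(2mT+1)^T2^{-m/2}$, which is false for large $m$.
\end{proof}

\subsection{Proof of the Lower Bound $\Omega(d^2\log T/\log\log d)$}\label{sec:construct}

\begin{proof}[Proof of Theorem~\ref{thm:mist}(d)]
We first build a class $\C_{d,T}$ for a single horizon $T\ge d^4$. Set
\[
k=\lfloor d/3\rfloor,\quad \lambda=\lfloor\log k\rfloor,\quad K=k(2\lambda)^\lambda,\quad
b=\Big\lfloor\frac{k\log T}{16\log K}\Big\rfloor,\quad n=k\lambda b,\quad q=\lfloor T/n\rfloor .
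\]
We have $\lambda\le\log K=\Theta(\lambda\log\log k)$. For large $d$, it follows that $b\ge1$, that $n\le k^2(\log T)/16\le T$, and that
\begin{equation}\label{eq:n}
n=\Theta\big(d^2\log T/\log\log d\big).
\end{equation}

\medskip\noindent\emph{The class.} There are $b$ \emph{stages}, each consisting of $\lambda$ \emph{phases}. The phases $(s,j)\in[b]\times[\lambda]$ are ordered lexicographically. The instances of phase $(s,j)$ are the tuples $(s,j,i,r)$ with $i\in[k]$ and $r\in[q]$. There are $nq\le T$ instances in total.

A concept is indexed by a string $\theta$. It contains a \emph{secret} $z_s\in[k]$ for each stage and a \emph{mask} $w_{s,j}\in[2\lambda]$ for each phase. There are $K^b\le T^{k/16}$ strings. The \emph{history} of $\theta$ at phase $(s,j)$ consists of the secrets of the stages before $s$ and the masks of the phases before $(s,j)$. In particular, it does not contain $z_s$. Two strings with the same history at some phase also have the same history at all earlier phases.

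For each phase $(s,j)$, each $i\in[k]$ and each possible history $u$, we will fix an \emph{address} $\alpha(s,j,i,u)\in[q]$. With $u$ the history of $\theta$ at $(s,j)$, define
\[
c_\theta(s,j,i,r)=\begin{cases}(z_s,w_{s,j})&\text{if } r=\alpha(s,j,i,u),\\ 0&\text{otherwise.}\end{cases}
\]
The \emph{support} of a concept is the set where it is nonzero. It has exactly $k$ instances in each phase.

\medskip\noindent\emph{The addresses.} A \emph{collision} of $\theta$ and $\theta'$ is an instance that lies in both supports and belongs to a phase where their histories differ. Choose all addresses independently and uniformly. For a fixed pair of strings, each of the at most $n$ triples $(s,j,i)$ with different histories yields a collision independently with probability $1/q$. Using $q\ge T/(2n)$ and $T\ge k^4$, for large $d$ we have
\[\frac{en}{kq}\le\frac{2en^2}{kT}\le\frac{k^3\log^2T}{T}\le T^{-1/8}.\]
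So the pair has $k$ or more collisions with probability at most $\binom nk q^{-k}\le T^{-k/8}$. There are fewer than $T^{k/8}$ pairs. We can therefore fix the addresses so that
\begin{equation}\label{eq:coll}
\text{every two strings have fewer than $k$ collisions.}
\end{equation}

\medskip\noindent\emph{The dimension.} We give a hitting pattern for an arbitrary set $S$ of $3k\le d$ instances. If no support contains $S$, then the all-zero pattern works. Otherwise, let $S$ lie in the support of $c_\theta$, and list it by phase as $x_1,\dots,x_{3k}$. Let $(s^*,j^*)$ be the phase of $x_{2k+1}$. Each phase contains at most $k$ elements of $S$, so $x_1,\dots,x_k$ lie in phases strictly before $(s^*,j^*)$.

Set $p=0$ on $x_{k+1},\dots,x_{3k}$. Suppose that $c_{\theta'}$ is not hit on these instances. Then its support contains $x_{2k+1},\dots,x_{3k}$, and by \eqref{eq:coll} one of these $k$ instances is not a collision. Hence $\theta'$ and $\theta$ have the same history at $(s^*,j^*)$. In particular, $c_{\theta'}$ is nonzero on $x_1,\dots,x_k$, and it has the same masks there as $c_\theta$. We complete $p$ in one of two ways, depending only on $S$ and $\theta$.
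\begin{itemize}
\item If $x_1$ lies in a stage before $s^*$, then the two strings share the secret of that stage. Setting $p(x_1)=c_\theta(x_1)$ hits $c_{\theta'}$. The remaining values are arbitrary.
\item Otherwise, each $x_i$ with $i\le k$ lies in a phase $(s^*,j_i)$ with $j_i<j^*$. Set $p(x_i)=(i,w_{s^*,j_i})$. This hits $c_{\theta'}$ at the index $i$ equal to the secret of $\theta'$ in stage $s^*$.
\end{itemize}

\medskip\noindent\emph{The mistakes.} Present all instances in order of phase, draw $\theta$ uniformly, and fix a deterministic learner. For a stage $s$, consider a fictitious run in which every prediction on the support of $c_\theta$ in stage $s$ is declared wrong, and all other feedback is truthful. In this run, the support in phase $(s,j)$ and the predictions in that phase are determined by the history at $(s,j)$. Given that history, the label $(z_s,w_{s,j})$ is uniform over $2\lambda k$ values. So the probability that one of the $k$ predictions on the support equals this label is at most $1/(2\lambda)$.

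With probability at least $1/2$, this happens in none of the $\lambda$ phases of stage $s$. In that case the fictitious run is the real run, and the learner makes at least $k\lambda$ mistakes in the stage. Summing over the stages gives $\Mb(T,\C_{d,T})\ge n/2$, and \eqref{eq:n} gives the bound.

\medskip\noindent\emph{One class for all horizons.} Place the classes $\C_{d,T}$ for $T\ge d^4$ on disjoint domains, extend each concept by zero, and let $\C_d$ be their union. It uses $2\lambda k+1$ labels. A set of $3k$ instances that is contained in no support still has the all-zero hitting pattern. Any other such set lies in a single domain. The pattern constructed above takes the value $0$ somewhere, so it also hits all concepts from the other domains. Thus $\Ad(\C_d)\le d$.
\end{proof}

\section{Minimax Rates in the Agnostic Setting}\label{sec:agn}

\begin{theorem}[Regret bounds]\label{thm:reg}
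\begin{itemize}
\item[(a)] If $\Ad(\C)\le d$ and $d\ge1$, then
\[\Rb(T,\C)\le d+\Big(e+\sqrt{2d\ln(T^2+1)}\Big)\,T^{1-\frac1{d+2}} .\]
\item[(b)] For every $\beta\in(1/2,1)$, there is a class $\C$ with $\Ld(\C)=1$, $\Ad(\C)\le2\lceil3/(1-\beta)\rceil-2$ and $\Rb(T,\C)=\Theta(T^\beta)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The class in (b) has $\Bd(\C)\le1$, so $\Mb(T,\C)=O(1)$ by Theorem~\ref{thm:tri}. The characterization of learnability follows from (a), Theorem~\ref{thm:mist}(c) and \eqref{eq:order}. For $d\ge12$, apply (b) with $\beta=1-3/(\lfloor d/2\rfloor+1)$. Together with (a), this places the worst exponent at dimension $d$ between $1-6/d$ and $1-1/(d+2)$.
\end{proof}

Both upper bounds come from confining the learner to short lists of labels.

\begin{lemma}\label{lem:list}
Fix a sequence of instances and nonempty lists $\Lambda_t\subseteq\Y$ with $\sum_t|\Lambda_t|\le\Sigma$.
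\begin{itemize}
\item[(i)] Against $N$ fixed experts whose predictions lie in the lists, a bandit learner can achieve expected regret at most $\sqrt{2\Sigma\ln N}$.
\item[(ii)] Suppose that $\Gd(\C)\le d$, and that every $c\in\C$ has $c(x_t)\notin\Lambda_t$ in at most $r$ rounds. Then a bandit learner can achieve expected regret at most $r+\sqrt{2d\,\Sigma\ln(\Sigma+1)}$ against $\C$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the standard guarantee of EXP4 \citep{ACFS}. Run exponential weights with rate $\eta$ on importance-weighted loss estimates $\hat\ell_t$, and let $\pi_t$ be the resulting distribution over experts. The expected regret is at most $\frac{\ln N}\eta+\frac\eta2\sum_t\E\sum_i\pi_t(i)\hat\ell_t(i)^2$. The $t$-th expectation is at most $|\Lambda_t|$, and optimizing $\eta$ gives the bound.

For (ii), turn each concept into an expert by replacing its values outside $\Lambda_t$ with a fixed element of $\Lambda_t$. This adds at most $r$ to its loss. The expert is determined by the agreement vector of the concept on the listed pairs, so there are at most $(\Sigma+1)^d$ experts. Now apply (i).
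\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}(a)]
Put $v=T^{1/(d+2)}$ and $g=\lceil dv/e\rceil$. Split the instances into at most $T/g+1$ groups of size at most $g$. Fix a hitting pattern for every $(d+1)$-subset of every group, and let $\Lambda_t$ be the set of labels that these patterns assign to $x_t$. If this set is nonempty, then $g-1\ge d$ and
\[|\Lambda_t|\le\binom{g-1}{d}\le\Big(\frac{e(g-1)}d\Big)^d\le v^d .\]
If it is empty, add one arbitrary label. We may then take $\Sigma=Tv^d=(T/v)^2$.

No concept lies outside the lists at $d+1$ instances of one group, since the hitting pattern on those instances would miss it. We may therefore take $r=d(T/g+1)\le eT/v+d$. Since $\Gd(\C)\le d$ by Proposition~\ref{prop:rel}, Lemma~\ref{lem:list}(ii) gives the bound.
\end{proof}

For part (b), we need a set system that is dense as a whole but sparse on every small set of points.

\begin{lemma}\label{lem:graph}
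Let $\beta\in(1/2,1)$, $s=\lceil3/(1-\beta)\rceil$ and $\kappa=4/(1-\beta)$. For every sufficiently large $N$, there are sets $F_1,\dots,F_r\subseteq[N]$, with $r=\lceil N^\beta\rceil$, such that:
\begin{itemize}
\item[(i)] every set has at least $N^\beta/2$ points;
\item[(ii)] any $s$ points lie together in at most $s-1$ of the sets;
\item[(iii)] any $u$ of the sets and any $m$ points have at most $\kappa(m+um^\beta)$ incidences.
\end{itemize}
\end{lemma}

\begin{proof}
Put each point in each set independently with probability $N^{\beta-1}$. By a Chernoff bound, (i) fails with probability at most $Ne^{-N^\beta/8}$. By a union bound, (ii) fails with probability at most $N^{2s-(1-\beta)s^2}\le N^{-s}$.

For (iii), fix $u\ge1$ sets and $m\ge1$ points, and put $f=\kappa(m+um^\beta)$. The number of incidences is binomial with mean $\nu=umN^{\beta-1}$. Since $\kappa\ge e^2$,
\[\frac{e\nu}{f}\le\frac e\kappa\Big(\frac mN\Big)^{1-\beta}\le\Big(\frac m{eN}\Big)^{1-\beta}.\]
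Also $m^\beta\ln(eN/m)\ge m^\beta+\ln(N/m)\ge\ln N$, because $m^\beta\ge\sqrt m\ge\ln m$. The probability of at least $f$ incidences is therefore at most
\[\Big(\frac{e\nu}f\Big)^f\le\Big(\frac m{eN}\Big)^{4m+4um^\beta}\le\Big(\frac m{eN}\Big)^{4m}N^{-4u}.\]
There are at most $(eN/m)^mN^u$ choices of the points and sets. So (iii) fails with probability at most $\sum_{m,u\ge1}e^{-3m}N^{-3u}$. All three failure probabilities tend to zero as $N$ grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}(b)]
For every sufficiently large $N$, take a separate copy $\X_N$ of $[N]$ with sets $F_{N,i}$ as in Lemma~\ref{lem:graph}. Let $\X$ be the union of these copies. The concept $c_{N,i}$ equals its own name $(N,i)$ on $F_{N,i}$, and equals $0$ elsewhere.

With full information, one nonzero label identifies the target, so $\Ld(\C)=1$. Given $2s-1$ instances, guess $0$ on $s$ of them. By Lemma~\ref{lem:graph}(ii), this hits all but at most $s-1$ concepts, and each of those can be hit on one of the other $s-1$ instances. Hence $\Gd(\C)\le\Ad(\C)\le2s-2$.

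\medskip\noindent\emph{Upper bound.} Fix a sequence of at most $T$ instances, $m_N$ of which lie in $\X_N$. Call a concept \emph{large} if it is nonzero on at least $2\kappa T^\beta$ of the instances. Suppose that $u$ concepts of the form $c_{N,i}$ are large, and that their sets have $I_N$ incidences with the sequence. Then $2\kappa uT^\beta\le I_N$, and Lemma~\ref{lem:graph}(iii) gives
\[I_N\le\kappa m_N+\kappa uT^\beta\le\kappa m_N+I_N/2 .\]
So $I_N\le2\kappa m_N$. Let $\Lambda_t$ consist of $0$ and the values of the large concepts at $x_t$. The lists have total size at most $(1+2\kappa)T$, and every concept lies outside them in fewer than $2\kappa T^\beta$ rounds. Lemma~\ref{lem:list}(ii) gives regret at most $2\kappa T^\beta+O(\sqrt{T\log T})=O(T^\beta)$.

\medskip\noindent\emph{Lower bound.} For large $T$, present the $T$ instances of $\X_T$. Put $r=\lceil T^\beta\rceil$, draw $i\in[r]$ uniformly, and write $F=F_{T,i}$. Fix a set $J$ of $T^2$ names $(N,j)$ with $N\ne T$. Draw the labels independently given $i$, as follows. With probability $1/3$, set $y_t=0$. Otherwise, set $y_t=(T,i)$ if $x_t\in F$, and draw $y_t$ uniformly from $J$ if $x_t\notin F$. The concept $c_{T,i}$ is correct in $\E[T+|F|]/3$ rounds on average.

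Fix a deterministic learner. Let $U$ count the rounds with $x_t\in F$ and $\hat y_t=(T,i)$, and let $Z$ count all other rounds with $\hat y_t\ne0$. Given $i$ and the past, a prediction of the first kind is correct with probability $2/3$, and one of the second kind with probability at most $T^{-2}$. The prediction $0$ is correct with probability $1/3$. So the learner is correct in at most $\E[T+U-Z]/3+1/T$ rounds on average, and its expected regret is at least
\begin{equation}\label{eq:regret}
\tfrac13\,\E\big[\,|F|-U+Z\,\big]-1/T .
\end{equation}
Both $|F|-U$ and $Z$ are always nonnegative.

Consider the fictitious run in which every nonzero prediction is declared wrong, while the prediction $0$ is answered truthfully. This run depends only on $\{t:y_t=0\}$, which is independent of $i$ and of the draws from $J$. With probability at least $1/2$, the name $(T,i)$ is not among its first $\lfloor r/2\rfloor$ nonzero predictions. With probability at least $1-1/T$, none of its predictions equals a label drawn from $J$ in the same round.

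When both events hold, the real run agrees with the fictitious one until it has made $\lfloor r/2\rfloor$ nonzero predictions or the game ends. In the first case $Z\ge\lfloor r/2\rfloor$. In the second case $U=0$, while $|F|\ge T^\beta/2$. So \eqref{eq:regret} is at least $\frac13\big(\frac12-\frac1T\big)\big(\frac{T^\beta}2-1\big)-\frac1T=\Omega(T^\beta)$.
\end{proof}

\section{Comparisons to Other Combinatorial Dimensions}\label{sec:compare}

\subsection{Existing Dimensions and Repeated Instances}

For binary classes, $\Ad$ is the VC dimension. In general, the inequality in Proposition~\ref{prop:rel} cannot be reversed: the constant functions $\mathbb N\to\mathbb N$ have $\Dd=\Bd=\Ld=\Gd=1$ but $\Ad=\infty$.

To allow repeated instances, replace $\C$ by the class $\C^{\mathrm{rep}}=\{(x,j)\mapsto c(x):c\in\C\}$ on $\X\times\mathbb N$. Our theorems apply to this class, and its dimension is easy to describe.

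\begin{proposition}\label{prop:rep}
Let $k=\sup_x|\{c(x):c\in\C\}|$. Then $\Ad(\C^{\mathrm{rep}})$ is finite if and only if $k$ and $\Dd(\C)$ are finite.
\end{proposition}

\begin{proof}
If $x$ has more than $n$ possible labels, then $n$ copies of $x$ are A-shattered. Also $\Dd(\C)\le\Ad(\C)\le\Ad(\C^{\mathrm{rep}})$. This proves necessity.

Conversely, the Natarajan dimension of $\C^{\mathrm{rep}}$ is at most $\Dd(\C)$. By Natarajan's lemma \citep{Nat}, the class has at most $(nk^2)^{\Dd(\C)}$ restrictions to any $n$ instances. Build a pattern greedily, each time guessing the most common label among the restrictions not yet hit. At most $(nk^2)^{\Dd(\C)}e^{-n/k}$ restrictions remain, and this is less than $1$ for large $n$.
\end{proof}

By Lemma~\ref{lem:list}(ii), every class that is learnable with repetitions has regret $O(\sqrt{T\log T})$. Distinctness is therefore essential to the intermediate rates of Theorem~\ref{thm:cont}.

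\subsection{No Dimension Gives a Subquadratic Mistake Bound}

In \eqref{eq:source}, a single parameter controls both the length of the initial linear regime and the coefficient of $\log T$. Under bandit feedback, no parameter does both.

\begin{theorem}\label{thm:nodim}
Let $\Delta$ be any parameter of concept classes such that, for some constant $\gamma>0$,
\[\Mb(T,\C)\ge\gamma\min\{\Delta(\C),T\}\quad\text{for all $\C$ and $T$.}\]
Then, for large $d$, the finite class $\C=\C_{d,d^4}$ of Section~\ref{sec:construct} has $\Delta(\C)=O(d\log d)$ and $\Mb(d^4,\C)=\Omega(d^2)$. In particular, for $\varepsilon>0$, no bound of the form $\Mb(T,\C)=O\big(\Delta(\C)^{2-\varepsilon}\operatorname{polylog}T\big)$ holds for all classes.
\end{theorem}

\begin{proof}
The lower bound on $\Mb(d^4,\C)$ was proved in Section~\ref{sec:construct}, whose notation we keep. Put $T_0=k\lambda^2$. We show that $\Mb(T_0,\C)=O(k\lambda)$. For large $d$ this is less than $\gamma T_0$, and the hypothesis then gives $\Delta(\C)=O(k\lambda)=O(d\log d)$.

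Let $Q$ be a set of at most $T_0$ instances, presented in any order, and put $m=2\lambda$. Select strings $\theta_1,\theta_2,\dots$ for as long as the following can be satisfied: the support of $c_{\theta_i}$ contains a set $P_i\subseteq Q$ of size $km$, all in phases where the history of $\theta_i$ differs from that of every earlier selection. By \eqref{eq:coll}, $|P_i\cap P_j|<k$ for $i\ne j$. So $m$ such sets would cover at least $km^2-k\binom m2>T_0$ instances. Hence fewer than $m$ strings are selected.

As experts, take the zero function and all functions obtained by setting some $c_{\theta_i}$ to zero after some phase. On $Q$, there are at most $mT_0$ distinct experts, and they propose at most $m$ labels at each instance.

Let $c_\theta$ be the target. If no string was selected, then the zero function makes fewer than $km$ errors on $Q$. Otherwise, let $\tau$ be the last phase at which $\theta$ shares its history with some selected $\theta_i$. Because the selection stopped, the support of $c_\theta$ has fewer than $km$ instances of $Q$ after phase $\tau$. Up to and including phase $\tau$, the concepts $c_\theta$ and $c_{\theta_i}$ have the same support. In those phases they can differ only in the stage containing $\tau$, and so on at most $k\lambda$ instances. Thus some expert makes at most $3k\lambda$ errors. Lemma~\ref{lem:list}(i) now gives
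\[\Mb(T_0,\C)\le3k\lambda+\sqrt{2mT_0\ln(mT_0)}=O(k\lambda).\qedhere\]
\end{proof}

\section{Discussion}

Under bandit feedback, the trichotomy of \citet{HRSS} persists for arbitrary label spaces, and realizable and agnostic learnability still coincide. However, the mistake bound becomes nearly quadratic in the dimension, and the $\sqrt T$ regret gives way to every exponent between $1/2$ and $1$.

Some questions remain. For deterministic learners and $T\ge d^4$, we have placed the worst-case mistake bound between $\Omega(d^2\log T/\log\log d)$ and $O(d^2\log T)$. Is randomization needed to save the factor $\log\log d$? What is the exact regret exponent at dimension $d$, between $1-6/d$ and $1-1/(d+2)$? Our construction suggests that this is related to the Zarankiewicz problem. Finally, we have not determined the optimal mistake bound for horizons between $d$ and $d^4$.

\appendix

\section{Related Work}\label{app:related}

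\noindent\textbf{Transductive Online Learning.} Since \citet{HRSS}, the full-information theory has been extended to universal rates \citep{HWang} and to adaptively chosen orders \citep{HS}. The latter work also lists bandit feedback as open. With full information and arbitrary labels, \citet{AB} proved the optimal regret bound $O(\sqrt{\Ld(\C)T})$. The classes of Theorem~\ref{thm:cont} therefore have regret $O(\sqrt T)$ when labels are revealed. \citet{CHMS} used sparse random labels to encode the path of a concept in a tree. Our random addresses are similar in spirit, although they serve to lower a dimension while the mistake bound stays large.

\medskip\noindent\textbf{Bandit Classification.} In the standard online model with $k$ labels, bandit feedback can cost deterministic learners a factor of order $k\log k$, and no more \citep{AL,DH,Lo}. For randomized learners the factor is $O(k)$ \citep{FHMM}. \citet{RRSMT} showed that every class learnable in that model has boundedly many labels per instance and regret $\tilde O(\sqrt T)$. For finite classes, \citet{ECKMM} proved that the worst-case regret is $\tilde\Theta(\min\{|\C|+\sqrt T,\sqrt{kT\log|\C|}\})$. From their lower bound we borrow the idea of a safe default label that makes exploration costly. The new point in Theorem~\ref{thm:reg}(b) is that one class of bounded dimension has the prescribed regret at every large horizon. Concepts that label a set by their own name go back to \citet{DSBS}.

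\medskip\noindent\textbf{Counting Arguments.} The first bound in Lemma~\ref{lem:W}(iii) adapts the shattering argument of \citet{HRSS}. The second is the Sauer--Shelah lemma for trees. Without the constraint on the order of the questions, $W$ is the thicket shatter function of \citet{Bh} for the agreement class.

\section{Proof of Proposition~\ref{prop:rel}}\label{app:rel}

The instances of a tree witnessing $\Dd(\C)$ are distinct, because an instance whose label has been fixed cannot branch again. Given a pattern on them, walk down the tree, always taking an edge whose label differs from the pattern. The concept realizing this path is missed, so $\Dd(\C)\le\Ad(\C)$.

Next, let the agreement class shatter the pairs $(x_1,f_1),\dots,(x_m,f_m)$. Some concept agrees with all of them, so the $x_i$ are distinct. Given a pattern $p$, choose $c$ such that $c(x_i)=f_i$ exactly when $p(x_i)\ne f_i$. Then $p$ misses $c$, so $\Gd(\C)\le\Ad(\C)$.

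Finally, suppose that $\Ad(\C)=d<\infty$ and $\SG(\C)=\infty$. We show that $\Bd(\C)=\infty$. A binary class of infinite Littlestone dimension contains arbitrarily many thresholds \citep{Sh,Ho}. For the agreement class, this means that for every $m$ there are pairs $(x_i,y_i)$ and concepts $c_j$, with $i,j\in[m]$, such that
\[c_j(x_i)=y_i\iff i\le j .\]
The pairs are distinct and $c_m$ agrees with all of them, so the $x_i$ are distinct.

Color each triple $j<j'<i$ according to whether $c_j(x_i)=c_{j'}(x_i)$. Fix $b$ with $2^b\ge2d+3$. By Ramsey's theorem, for large $m$ there are $2^b$ indices all of whose triples have the same color. Renumber them as $[2^b]$.

Suppose that the color is ``unequal''. Then $c_1,\dots,c_{d+2}$ take pairwise different values at each of the $d+1$ instances $x_{d+3},\dots,x_{2d+3}$. A pattern on these instances hits at most $d+1$ of these concepts. This contradicts $\Ad(\C)=d$.

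So the color is ``equal''. For each $i\ge2$ there is then a label $y_i'\ne y_i$ such that $c_j(x_i)=y_i'$ for all $j<i$. Thus $x_i$ takes exactly two values on these concepts, and its value tells whether $j\ge i$. List $x_2,\dots,x_{2^b}$ in the breadth-first order of a binary search for $j\in[2^b]$. Whatever $j$ is, the $b$ instances on its search path split the concepts consistent with the earlier labels. Every other instance has its label determined by the earlier ones. This gives a tree with one instance per level, all paths realized, and $b$ branching nodes on every path. Hence $\Bd(\C)\ge b$, and $b$ can be arbitrarily large.\qed

\end{document}
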